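# Partitioning over Noisy Boolean Multiaccess Channels: The Exact Bernoulli Threshold and the Optimal Order of Non-Adaptive Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $K$ active users out of $N$ share a Boolean multiaccess channel whose noisy output is not independent of its input. After $T$ non-adaptive slots, the users must be divided into $K$ groups with one active user in each. Wu *et al.* proved that for $K=2$, Bernoulli random coding succeeds with $(C_1+\xi)\log N$ slots. They left open the best constant and the case $K>2$. We show that for every fixed $K\ge2$ the exact threshold of Bernoulli random coding is $(K-1)\log N/I(X_2,\dots,X_K;Y\mid X_1)$. Below it, even the optimal decoder has error bounded away from zero. For $K=2$ the optimized constant is strictly smaller than $C_1$.

For arbitrary transmission matrices the factor $\log N$ disappears. If the channel is not deterministic, $N\ge2K$ and $\varepsilon\le1/4$, the least number of slots giving average error $\varepsilon$ is $\Theta(K\log(K/\varepsilon))$, with constants depending only on the channel. For $K\to\infty$, fixed $\varepsilon$ and $N\ge K\log^2K$, we find the leading constant within a factor of two. We find it exactly if also $\log N\sim\log K$, or if the only noise is a $1\to0$ flip of probability at most $1/6$.

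**Index Terms:** partition information, conflict resolution, strong coloring, noisy Boolean channel, sharp threshold.

## I. Introduction

Users of a shared medium must agree on an order of access before they send data. We ask how much channel time this agreement costs.

**The Partition Problem:** An unknown set $S_0$ of $K\ge2$ users in $[N]=\{1,\dots,N\}$ is active. The task is to give each user $i$ a color $z_i\in[K]$ so that the active users receive distinct colors. Active user $i$ can then send in data round $z_i$. Nobody is required to learn $S_0$.

**The Channel:** A binary $N\times T$ matrix $\mathbf X=[x_{i,t}]$ is fixed in advance. In slot $t$ the channel forms $\bigvee_{i\in S_0}x_{i,t}$. Independently across slots, it changes a 0 to 1 with probability $q_{10}$ and a 1 to 0 with probability $q_{01}$. All users see the resulting vector $\mathbf y$. We assume $q_{01}+q_{10}\ne1$ throughout, since otherwise $\mathbf y$ is useless.

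**Our Approach and Main Results:** The main theorem of [1] treats $K=2$. It shows that an i.i.d. Bernoulli matrix has vanishing error when $T\ge(C_1+\xi)\log N$, for an explicit $C_1$. The accompanying necessary condition does not match it and applies only to a suboptimal decoding criterion. We go further in three ways.

1. For every fixed $K$ we find the exact threshold of Bernoulli matrices under optimal decoding (Theorems 1 and 2). At $K=2$ it strictly improves $C_1$ on every channel (Proposition 1).
2. Over all matrices, $\Theta(K\log(K/\varepsilon))$ slots are necessary and sufficient for average error $\varepsilon\le1/4$, if $N\ge2K$ and the channel is not deterministic (Theorem 3).
3. For $K\to\infty$ and $N\ge K\log^2K$ we prove a strong converse for all matrices, with an explicit constant. It is tight within a factor of two, and exact in two regimes (Theorem 4).

The converses are the main work. A decoder can partition correctly while remaining very uncertain about $S_0$, so lower bounds for identification do not apply. For Bernoulli matrices we turn any good coloring of the users into a good coloring of the whole codeword space, and show that none exists. For arbitrary matrices we find many users whose states remain independent and uncertain after the transmission.

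**Prior Work:** Hajek [3] studied the information contained in a partition. Wu *et al.* introduced its transmission over the noiseless Boolean channel in [2]. Their brute force scheme uses about $(K^{K+1}/K!)\log(1/\varepsilon)$ slots. So independence of $N$ was known without noise, at a cost exponential in $K$. Wang and Guruswami [5] separate the active users adaptively, as a step in group testing.

Zhang, Combes and Yang [4] study symmetry breaking among a fixed number of anonymous users on general symmetric channels, and bound its error exponent from both sides. In their block scheme each user draws a random name, decodes the other names given its own codeword, and outputs its rank. The same conditional mutual information governs that decoding and our Theorem 1, and the upper bound in Theorem 3 also uses random names. What we add is the matching converse for Bernoulli matrices and the optimal joint dependence on $K$ and $\varepsilon$.

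Several tools are borrowed. Likelihood ratio thresholds are standard in group testing [7]. Recoloring from a small random seed comes from Goldreich, Goldwasser and Ron [10] and was developed in [11], [12]. The hypergraph theorem of [12] assumes that any $K-1$ variables lie in many constraints, whereas our argument rests on large vertex degrees. Selecting distant users and applying a correlation inequality follows the noiseless group testing converse of [8]. The upper bounds in Theorem 4 use the scheme of [9].

Section II sets up the model and Section III describes the decoder. Sections IV and V give the Bernoulli threshold. Section VI treats arbitrary matrices, Section VII compares the bounds, and Section VIII concludes. Full proofs are in the appendices.

## II. System Model and Random Coding

### A. Formulation

Logarithms are natural, $h$ is the binary entropy and $D(\cdot\|\cdot)$ is the binary divergence. Row $i$ of $\mathbf X$ is the codeword $\mathbf x_i$, and $\mathbf x_S=(\mathbf x_i)_{i\in S}$. A coloring *fails* on $S$ if two members of $S$ share a color. We allow unused colors, since such a coloring fails on every $K$-set.

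As in [1], $S_0$ is uniform among the $K$-subsets of $[N]$. Let $P_e(\mathbf X)$ be the probability that $\mathbf z=g(\mathbf X,\mathbf y)$ fails on $S_0$, minimized over decoders $g$. Define
$$T^*(N,K,\varepsilon)=\min\{T:\ P_e(\mathbf X)\le\varepsilon\text{ for some }N\times T\text{ matrix }\mathbf X\}.$$
Restricting a scheme to a uniformly random subset of $N'\ge K$ users preserves its error on average. Hence the least error attainable with $T$ slots is nondecreasing in $N$.

Let $W_0,W_1$ be the output laws when the OR equals 0 and 1. The mutual information of the noise channel with Bernoulli$(u)$ input is
$$I_W(u)=h\big(u(1-q_{01})+(1-u)q_{10}\big)-uh(q_{01})-(1-u)h(q_{10}).$$
We also use
$$\omega=\sum_y\min\{W_0(y),W_1(y)\},\qquad \gamma=1-\sum_y\sqrt{W_0(y)W_1(y)},$$
$$\beta=\inf_{0<\lambda<1}\sum_yW_0(y)^\lambda W_1(y)^{1-\lambda}.$$
Here $\gamma>0$ and $\omega,\beta<1$. Both $\omega$ and $\beta$ vanish exactly when the channel is deterministic.

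### B. Random Coding

Fix $K$ and $p\in(0,1)$. A *Bernoulli$(p)$ matrix* has independent rows with law $\mu=\mathrm{Bernoulli}(p)^{\otimes T}$. Let $X_1,\dots,X_K,Y$ be the active inputs and the output in one slot, and put $a_j=I(X_1,\dots,X_j;Y)$, with $a_0=0$. Define
$$R=R_K(p)=\frac{I(X_2,\dots,X_K;Y\mid X_1)}{K-1}=\frac{a_K-a_1}{K-1}=\frac{1-p}{K-1}\,I_W\big(1-(1-p)^{K-1}\big). \tag{1}$$
By exchangeability, the increments $a_j-a_{j-1}=I(X_j;Y,X_1,\dots,X_{j-1})$ are nondecreasing. Therefore
$$a_1\le R,\qquad a_j-a_1\le(j-1)R,\qquad a_K-a_j\ge(K-j)R\qquad(1\le j\le K). \tag{2}$$
For $|A|\le K$, let $P(\mathbf y\mid\mathbf x_A)$ be the probability of $\mathbf y$ when $\mathbf x_A$ is sent together with $K-|A|$ independent codewords from $\mu$. For $A=\emptyset$ we write $P(\mathbf y)$.

## III. An Isolated Edge Approach for Decoding

Fix $\tau>0$. The decoder has two steps.

1. Declare a $K$-set $S$ to be a hyperedge if, for every nonempty *proper* subset $J$ of $S$,
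$$P(\mathbf y\mid\mathbf x_S)>e^{\tau T|J|}P(\mathbf y\mid\mathbf x_{S\setminus J}). \tag{3}$$
2. Give $K$ distinct colors to each hyperedge that meets no other hyperedge. Color the remaining users arbitrarily.

The output is correct whenever $S_0$ is an isolated hyperedge. False hyperedges disjoint from $S_0$ prevent identification but do no harm here. No count of odd cycles is needed.

## IV. Main Result: Sufficient Condition for Every Fixed $K$

**Theorem 1.** *Fix $K\ge2$, $p\in(0,1)$ and $\xi>0$, and let $\mathbf X$ be a Bernoulli$(p)$ matrix. If $T\ge(1/R_K(p)+\xi)\log N$, then $\mathbb E P_e(\mathbf X)\to0$ as $N\to\infty$.*

Bernoulli coding thus achieves the ratio
$$C_B(K)=\frac1{\max_pR_K(p)},\qquad\text{in particular}\qquad C_B(2)=\frac1{\max_p(1-p)I_W(p)}.$$

The proof is in Appendix A. There are about $N^j$ sets that replace $j$ members of $S_0$, and the channel supplies $T(a_K-a_{K-j})$ nats against each. Identification must exclude all $j\le K$, and $j=K$ is the most demanding case. Isolation needs only $j\le K-1$.

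## V. Necessary Condition under Optimal Decoding

For each output $w$ with $W_1(w)>0$, let $r_w$ be the correlation coefficient of $X_1$ and $X_2$ given $Y=w$. Put
$$r=\max\{0,\max_w(-r_w)\},\qquad \eta=\frac{1-(K-1)r}{K}.$$

**Theorem 2.** *Fix $K\ge2$, $p\in(0,1)$ and $\xi>0$, and let $\mathbf X$ be a Bernoulli$(p)$ matrix. Then $\eta>0$. If $T\le(1/R_K(p)-\xi)\log N$, then for every $t>0$,*
$$\Pr\Big(P_e(\mathbf X)\ge\frac{\eta}{2K+1}-t\Big)\to1\qquad(N\to\infty).$$

The bound does not depend on $\xi$, so the error jumps at the threshold. It cannot jump to one, because random colors succeed with probability $K!/K^K$.

The proof, in Appendix B, has three ideas.

1. Given $\mathbf y$, any fixed coloring of $\{0,1\}^T$ fails on the active codewords with probability at least $\eta$.
2. Below the threshold, an active user lies in many plausible $K$-sets whose other members belong to a small random seed. The colors of the seed then predict its color. This gives a coloring of $\{0,1\}^T$ whose error on the matrix is at most about $(2K+1)P_e(\mathbf X)$.
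3. The seed has few colorings. A lower tail inequality therefore transfers the first bound to all of them at once.

## VI. Sufficient and Necessary Conditions for Arbitrary Matrices

Letting users share codewords removes the factor $\log N$.

**Theorem 3.** *(a) For all $N\ge K\ge2$ and $\varepsilon\in(0,1)$,*
$$T^*(N,K,\varepsilon)\le\Big\lceil\frac{2K}{\gamma}\log\frac{3K^3}{\varepsilon^2}\Big\rceil .$$
*(b) If the channel is not deterministic, there is $c>0$, depending only on the channel, such that for all $K\ge2$, $N\ge2K$ and $0<\varepsilon\le1/4$,*
$$T^*(N,K,\varepsilon)\ge cK\log(K/\varepsilon).$$

For fixed $K$, any $T\to\infty$ therefore suffices, and the least achievable ratio in the sense of [1] is zero.

To describe the leading constant for large $K$, define
$$\psi(d)=-d\log\big(1-(1-\beta)e^{-d}\big),\qquad \Psi=\max_{d>0}\psi(d).$$

**Theorem 4.** *Fix the channel and $\varepsilon\in(0,1)$. Let $K\to\infty$ with $N\ge K\log^2K$. Then*
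$$(1-o(1))\frac{K\log K}{\Psi}\le T^*(N,K,\varepsilon)\le(1+o(1))\frac{K\log\min\{N,K^2\}}{\Psi}. \tag{4}$$
*If $q_{10}=0$ and $q_{01}\le1/6$, then $T^*(N,K,\varepsilon)=(1+o(1))K\log K/\Psi$, however fast $N$ grows.*

The two sides of (4) differ asymptotically by a factor of at most two, and they agree when $\log N\sim\log K$. The proofs are in Appendices C and D. The lower bounds rest on one observation: changing the state of any single user destroys the property that every group has exactly one active member.

## VII. Comparison

With Bernoulli matrices and fixed $K$, group testing needs the ratio $C_g(K)=K/\max_pa_K$; see [6], [7].

**Proposition 1.** *For every channel with $q_{01}+q_{10}\ne1$, we have $C_B(2)<C_1$, and $C_B(K)<C_g(K)$ for all $K\ge2$.*

The proof is in Appendix E. The table gives numerical values for $K=2$ and $q_{01}=q_{10}=q$.

| $q$ | Group testing | $C_1$ of [1] | $C_B(2)$ | Arbitrary matrices |
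|---|---|---|---|---|
| 0 | 2.89 | 2.45 | 2.34 | 0 |
| 0.1 | 5.43 | 4.81 | 4.51 | 0 |

Theorem 3 replaces the exponential dependence on $K$ in [2] by $K\log K$, even with noise. The partition information is only $\log(K^K/K!)\le K$ nats [2], [3]. Theorem 4 shows that, in its regime, non-adaptive transmission costs a factor of order $\log K$ more.

Without noise, $\Psi=\log^22$. For $N=K^a$ with fixed $a>1$, optimal non-adaptive group testing uses asymptotically $\max\{1/\log^22,\,(a-1)/\log2\}K\log K$ tests [8]. So noiseless partitioning is cheaper at leading order exactly when $a>1+1/\log2$.

## VIII. Conclusion

We have found the Bernoulli threshold for every fixed $K$, which closes the gap left in [1]. For noisy channels with $N\ge2K$ and $\varepsilon\le1/4$, we have also found the optimal order of the number of slots over all non-adaptive schemes. Two constants remain undetermined: the best error exponent for fixed $K$, and the constant in (4) outside the cases settled by Theorem 4.

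## Appendix A: Proof of Theorem 1

Use the decoder of Section III with $(1/R+\xi)^{-1}<\tau<R$, and condition on $S_0$. For each nonempty proper $J\subset S_0$, the law of large numbers and (2) give, in probability,
$$\frac1T\log\frac{P(\mathbf y\mid\mathbf x_{S_0})}{P(\mathbf y\mid\mathbf x_{S_0\setminus J})}\to a_K-a_{K-|J|}\ge|J|R.$$
So $S_0$ is a hyperedge with probability tending to one.

Let $S\ne S_0$ be a $K$-set meeting $S_0$. Then $J=S\setminus S_0$ is a nonempty proper subset of $S$, and $\mathbf x_J$ is independent of $(\mathbf x_{S_0},\mathbf y)$. Given the latter, $P(\mathbf y\mid\mathbf x_S)$ has mean $P(\mathbf y\mid\mathbf x_{S\setminus J})$. By Markov's inequality, (3) holds with probability at most $e^{-\tau T|J|}$. Hence another hyperedge meets $S_0$ with probability at most
$$2^K\sum_{j=1}^{K-1}(Ne^{-\tau T})^j\to0.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

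### A. Two lemmas

**Lemma 1.** *We have $\eta>0$. Let $\mathbf x_1,\dots,\mathbf x_K$ be the active codewords. For every $T$, every $\mathbf y$ and every $f:\{0,1\}^T\to[K]$,*
$$\Pr\big(f(\mathbf x_1)=f(\mathbf x_2)\mid\mathbf y\big)\ge\eta.$$

*Proof.* If $W_1(w)>0$, then given $Y=w$ the sum $\sum_iX_i$ takes both values 1 and 2 with positive probability. Its variance $K\operatorname{Var}(X_1\mid Y=w)(1+(K-1)r_w)$ is thus positive. Hence $r<1/(K-1)$ and $\eta>0$.

We now use tensorization, as in [13]. Given $\mathbf y$, the slots are independent. If $W_1(y_t)=0$, all inputs in slot $t$ are zero, and we discard it. Expand a real function $F$ of one codeword in the orthonormal basis formed by products of its standardized bits. Then
$$\operatorname{Cov}\big(F(\mathbf x_1),F(\mathbf x_2)\mid\mathbf y\big)=\sum_{A\ne\emptyset}\hat F(A)^2\prod_{t\in A}r_{y_t}\ge-r\operatorname{Var}(F(\mathbf x_1)\mid\mathbf y).$$
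Indeed, a negative product has a factor in $[-r,0)$, and its other factors lie in $[-1,1]$.

Apply this to the indicator of each color $c$, with conditional mean $\pi_c$. The probability in the lemma is at least $\sum_c\pi_c^2-r(1-\sum_c\pi_c^2)$. This is at least $\eta$, since $\sum_c\pi_c^2\ge1/K$. ∎

The next lemma follows from Janson's inequality; see [15] for related Poisson bounds. For a symmetric function $F$ of $k$ arguments, let $F_j$ be the function of $j$ arguments obtained by averaging the others over $\mu$.

**Lemma 2.** *Let $F\ge0$. Let $A$ be the average of $F$ over all $k$-subsets of $n\ge k$ independent samples from $\mu$. Put $\sigma^2=\sum_{j=1}^k(k^2/n)^j\,\mathbb EF_j^2$. Then*
$$\operatorname{Var}A\le\sigma^2,\qquad \Pr(A\le\mathbb EA-t)\le2e^{-t^2/(2\sigma^2)}\quad(t>0).$$

*Proof.* Two terms sharing $j\ge1$ samples have covariance at most $\mathbb EF_j^2$. The fraction of such pairs is at most $\binom kj(k/n)^j$. This proves the variance bound.

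Janson's inequality [14] concerns a random set whose elements are kept independently. If $Z$ counts the members of an indexed family of subsets that are entirely kept, then $\Pr(Z\le\mathbb EZ-u)\le e^{-u^2/(2\bar\Delta)}$. Here $\bar\Delta$ sums the joint probabilities over ordered intersecting pairs, including the diagonal. Nonnegative weights are allowed, by repeating subsets, scaling and taking limits.

Keep each $(\mathbf x,l)\in\{0,1\}^T\times[M]$ with probability $n\mu(\mathbf x)/M$. Let $Z$ be the sum of $F$ over ordered $k$-tuples of distinct kept elements. As $M\to\infty$ we have $\mathbb EZ\to n^k\mathbb EA$, and always
$$\bar\Delta\le\sum_{j=1}^kj!\binom kj^2n^{2k-j}\,\mathbb EF_j^2\le n^{2k}\sigma^2.$$
The multiset of kept codewords converges in total variation to the first $\nu$ terms of an i.i.d. sequence, where $\nu$ is an independent Poisson$(n)$ variable. In this limit, $Z\le n^kA$ on the event $\nu\le n$. That event is independent of $A$ and has probability at least $1/2$. Taking $u=n^kt$ proves the claim. ∎

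### B. Change of measure and truncation

Put $\theta=\xi R$ and $\delta=\theta/8$, so that $e^{RT}\le N^{1-\theta}$. Let $U$ be a uniformly random set of $m=\lceil N^{1-\theta/2}\rceil$ users, and let $V=[N]\setminus U$.

From now on take $\mathbf X$, $\mathbf y$ and $U$ to be *independent*, with $\mathbf y$ drawn from $P(\mathbf y)$. Let $\mathbf z=g(\mathbf X,\mathbf y)$ for an optimal decoder, and define
$$\Lambda_j(\mathbf x_1,\dots,\mathbf x_j)=P(\mathbf y\mid\mathbf x_1,\dots,\mathbf x_j)/P(\mathbf y).$$
Writing $\operatorname{avg}$ for a uniform average and $S$ for a $K$-set, we have exactly
$$P_e(\mathbf X)=\mathbb E\big[\operatorname{avg}_{S\subset[N]}\Lambda_K(\mathbf x_S)\mathbf 1\{\mathbf z\text{ fails on }S\}\ \big|\ \mathbf X\big]. \tag{5}$$

Call a $K$-tuple of codewords *typical* if each of its subtuples, of any size $j\ge1$, satisfies
$$N^{-\delta}e^{a_jT}\le\Lambda_j\le N^\delta e^{a_jT}.$$
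Let $F=\Lambda_K\mathbf 1\{\text{typical}\}$. Then $F_0=F_0(\mathbf y)$ is the probability, in the true experiment, that the active tuple is typical given $\mathbf y$. In that experiment $\log\Lambda_j$ is a sum of $T=O(\log N)$ bounded i.i.d. variables of mean $a_j$. Chebyshev's inequality gives $F_0\to1$ in probability. Also
$$F_j\le\min\{\Lambda_j,\ N^\delta e^{a_jT}\}\qquad(1\le j\le K). \tag{6}$$

Call $\mathbf x$ *relevant* if $\Lambda_1(\mathbf x)\ge N^{-\delta}e^{a_1T}$. The function $F$ vanishes unless all its arguments are relevant. By Markov's inequality,
$$\mu(\text{relevant codewords})\le N^\delta e^{-a_1T}. \tag{7}$$

### C. Recoloring from the seed

Let $J$ range over $(K-1)$-sets, and define
$$d_U(\mathbf x)=\operatorname{avg}_{J\subset U}F(\mathbf x,\mathbf x_J),$$
$$v(\mathbf x,c)=\operatorname{avg}_{J\subset U}F(\mathbf x,\mathbf x_J)\mathbf 1\{(c,\mathbf z_J)\text{ has a repeated color}\}.$$
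Let $f(\mathbf x)$ be the smallest color minimizing $v(\mathbf x,\cdot)$. At most one color completes $\mathbf z_J$ to $K$ distinct colors. So $v(\mathbf x,c)+v(\mathbf x,c')\ge d_U(\mathbf x)$ whenever $c\ne c'$, and consequently
$$d_U(\mathbf x_i)\mathbf 1\{f(\mathbf x_i)\ne z_i\}\le2v(\mathbf x_i,z_i). \tag{8}$$

For $i\in V$ let $d_i=\operatorname{avg}_{J\subset V\setminus\{i\}}F(\mathbf x_i,\mathbf x_J)$. Put
$$\Delta=\operatorname{avg}_{i\in V}|d_i-d_U(\mathbf x_i)|,\qquad A(f)=\operatorname{avg}_{S\subset V}F(\mathbf x_S)\mathbf 1\{i\mapsto f(\mathbf x_i)\text{ fails on }S\}.$$
If $f$ fails on $S$, then either $\mathbf z$ fails on $S$ or $f(\mathbf x_i)\ne z_i$ for some $i\in S$. The second case contributes at most $K\operatorname{avg}_{i\in V}d_i\mathbf 1\{f(\mathbf x_i)\ne z_i\}$. By (8),
$$A(f)\le\operatorname{avg}_{S\subset V}F(\mathbf x_S)\mathbf 1\{\mathbf z\text{ fails on }S\}+2K\operatorname{avg}_{i\in V}v(\mathbf x_i,z_i)+K\Delta.$$
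The coloring $\mathbf z$ does not depend on $U$. After averaging over $U$, both $S$ and $\{i\}\cup J$ are uniform $K$-subsets of $[N]$. Hence (5) gives
$$\mathbb E[A(f)\mid\mathbf X]\le(2K+1)P_e(\mathbf X)+K\,\mathbb E[\Delta\mid\mathbf X]. \tag{9}$$

To bound $\Delta$, condition on $\mathbf y$, $U$ and $\mathbf x_i=\mathbf x$, where $i\in V$. If $\mathbf x$ is not relevant, then $d_i=d_U(\mathbf x)=0$. Otherwise both have mean $F_1(\mathbf x)$. For $1\le j\le K-1$, relevance, (6) and (2) give
$$\mathbb E\,F_{j+1}(\mathbf x,\cdot)^2\le N^\delta e^{a_{j+1}T}\Lambda_1(\mathbf x)\le N^{2\delta}N^{(1-\theta)j}\Lambda_1(\mathbf x)^2.$$
For large $N$, each average uses at least $m$ samples. By Lemma 2, each has variance $O(N^{2\delta-\theta/2})\Lambda_1(\mathbf x)^2=O(N^{-2\delta})\Lambda_1(\mathbf x)^2$. Since $\mathbb E\Lambda_1=1$,
$$\mathbb E\Delta=O(N^{-\delta}). \tag{10}$$

### D. Completing the proof

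Condition on $(\mathbf y,U,\mathbf x_U)$, and put $B=Ne^{-a_1T}$. By (2), $B\ge N^\theta$.

The function $f$ depends on $\mathbf z$ only through the colors of the users in $U$ with relevant codewords. By (7) and Markov's inequality, with probability at least $1-N^{-\delta}$ their number is at most
$$mN^{2\delta}e^{-a_1T}=O(BN^{-2\delta}).$$
In that case $f$ belongs to a family of $\exp(O(BN^{-2\delta}))$ functions. This family is determined by the conditioning and does not depend on $\mathbf x_V$.

For a fixed member $f'$, Lemma 1 shows that $A(f')$ has mean at least $\eta-(1-F_0)$. By (6) and (2), its parameter in Lemma 2 satisfies
$$\sigma^2=O\Big(N^\delta\sum_{j=1}^Ke^{a_jT}N^{-j}\Big)=O(N^\delta/B).$$
For fixed $t>0$, the probability that some member falls $t$ or more below its mean is at most
$$2\exp\big(O(BN^{-2\delta})-\Omega(t^2BN^{-\delta})\big)\to0.$$
Thus $\Pr(A(f)\ge\eta-2t)\to1$. Since $A(f)\ge0$, it follows that $\mathbb E[A(f)\mid\mathbf X]\ge\eta-3t$ with probability tending to one. Now (9) and (10) prove the theorem, as $t$ is arbitrary. ∎

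## Appendix C: Proof of Theorem 3

### A. Upper bound

Draw a pool of $L=\lceil K(K-1)/\varepsilon\rceil\le K^2/\varepsilon$ Bernoulli$(p)$ codewords, with $(1-p)^K=1/2$. Assign each user an independent uniform pool index. The active indices are distinct except with probability $\varepsilon/2$. Decode their $K$-set by maximum likelihood, and give color $k$ to all users holding the $k$th decoded index.

At most $(KL)^j$ competing sets replace exactly $j$ indices. For each of them, the two ORs differ in a slot with probability $1-2^{-j/K}\ge j/(2K)$. By the Bhattacharyya bound, the decoding error is at most
$$\sum_{j\ge1}\big(KLe^{-\gamma T/(2K)}\big)^j\le\sum_{j\ge1}(\varepsilon/3)^j\le\varepsilon/2.$$
Some choice of pool and assignment therefore has error at most $\varepsilon$. This proves (a).

### B. The term $K\log(1/\varepsilon)$

By monotonicity, take $N=K+1$. Let $P_i$ be the law of $\mathbf y$ when $i$ is the inactive user. Let $g_i$ count the columns whose only 1 is in row $i$, so that $\sum_ig_i\le T$.

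Every coloring repeats a color, so it is correct for at most two choices of the inactive user. For distinct $i,j,k$, the three conditional errors thus sum to at least
$$\sum_{\mathbf y}\min\{P_i(\mathbf y),P_j(\mathbf y),P_k(\mathbf y)\}\ge\omega^{g_i+g_j+g_k}.$$
The inequality holds because the three product laws agree in all but $g_i+g_j+g_k$ slots. Averaging over triples and applying Jensen's inequality gives
$$P_e(\mathbf X)\ge\tfrac13\,\omega^{3T/(K+1)}. \tag{11}$$

### C. A lemma on uncertain users

Let $K\to\infty$, $T=O(K\log K)$ and $N=MK$, where $M$ is an integer with $2\le M\le\log^2K$. Fix $b\in[0,1)$ and $c_0>0$ such that, with $0^0=1$,
$$\omega_g:=\sum_{\mathbf y}\min\{W_0^{\otimes g}(\mathbf y),W_1^{\otimes g}(\mathbf y)\}\ge c_0b^g\qquad(g\ge0). \tag{12}$$

Say that slot $t$ *contains* user $i$ if $x_{i,t}=1$. Call a slot *light* if it contains at most $4M\log K$ users. Call a user *ordinary* if it lies in at most $\log^5K$ light slots. The light columns have $O(K\log^4K)$ ones in total, so all but $o(K)$ users are ordinary.

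Let $n_t$ count the ordinary users in light slot $t$. For ordinary $i$, define
$$\ell_i=\sum_{t\text{ light}:\ x_{i,t}=1}c_t,\qquad c_t=-\log\big(1-(1-b)(1-1/M)^{n_t-1}\big).$$

**Lemma 3.** *If, for a fixed $\delta>0$, at least $\delta K$ ordinary users have $\ell_i\le(1-\delta)\log K$, then $P_e(\mathbf X)\to1$.*

*Proof.* *1) Independent states.* Let the users be active independently with probability $1/M$, and let $s_i\in\{0,1\}$ be the state of user $i$. Success means that every color has exactly one active user. Since $K$ is a mode of the number of active users, the original decoder succeeds with probability at least $(1-P_e(\mathbf X))/(N+1)$. It suffices to show that this success probability is $o(1/N)$.

Force the OR to be 1 in every slot that is not light. This changes the experiment with probability at most $TK^{-4}=o(1/N)$.

*2) Distant users.* For ordinary $i$, let $\Gamma(i)$ consist of $i$ and the ordinary users sharing a light slot with it. Each such set has size $O(\log^8K)$ and meets $O(\log^{16}K)$ others. From the users in the hypothesis, greedily choose a set $\mathcal A$ of size $K^{1-o(1)}$ whose sets $\Gamma(i)$ are disjoint.

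For $i\in\mathcal A$, let $G_i$ count its light slots that contain no other active ordinary user. Give the decoder all states outside $\mathcal A$, and an independent sample from $W_{s_i}$ for each of these $G_i$ slots.

These data suffice to simulate $\mathbf y$. A light slot contains at most one member of $\mathcal A$, so in every slot either the OR is known or a suitable sample is available.

Given the data, the states in $\mathcal A$ are independent, with posterior means $\pi_i$. The variables $v_i=\pi_i(1-\pi_i)$ are also independent unconditionally. Indeed, $v_i$ depends only on the states in $\Gamma(i)$ and on the noise in its own samples. Moreover,
$$\mathbb Ev_i\ge\tfrac12\mathbb E\min\{\pi_i,1-\pi_i\}\ge\frac{\mathbb E\,\omega_{G_i}}{2M}\ge\frac{c_0}{2M}\mathbb E\,b^{G_i}\ge\frac{c_0}{2M}e^{-\ell_i}.$$
The last step is Harris's inequality. The variable $b^{G_i}$ is a product of nonnegative increasing functions of independent states, one for each light slot of $i$, with means $e^{-c_t}$. Hence
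$$\sum_{i\in\mathcal A}\mathbb Ev_i\ge K^{\delta-o(1)}.$$

*3) The count in one group.* Let $Z$ be a sum of independent Bernoulli$(\pi_i)$ variables, with variance $v$. For every integer $k\le1$,
$$\Pr(Z=k)\le\min\Big\{\frac{1+e^{-2v}}2,\ 2e^{-v/2}\Big\}\le e^{-v/7}. \tag{13}$$
The first entry bounds the probability of the correct parity, since $|\mathbb E(-1)^Z|=\prod|1-2\pi_i|\le e^{-2v}$. The second follows from $\Pr(Z\le1)\le2\,\mathbb E2^{-Z}$. For the last inequality, use log-convexity of the first entry on $[0,2]$ and the second entry for $v\ge2$.

Now condition on the data and on the simulated $\mathbf y$, which fix the coloring. Success prescribes, for each color, a number of active members of $\mathcal A$ that is at most one. Different colors involve disjoint users. By (13) and $v_i\le1/4$, success has probability at most
$$\prod_{i\in\mathcal A}\mathbb Ee^{-v_i/7}\le\exp\Big(-\frac18\sum_{i\in\mathcal A}\mathbb Ev_i\Big)=o(1/N).\qquad\blacksquare$$

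### D. Completing the proof

Let $\omega>0$, and restrict to $N=2K$. Then (12) holds with $b=\omega$ and $c_0=1$. By convexity,
$$n_tc_t\le n_t2^{1-n_t}\log(1/\omega)\le\log(1/\omega).$$
If $T\le K\log K/(2\log(1/\omega))$, then $\sum_i\ell_i\le\frac12K\log K$. So at most $K$ of the $2K-o(K)$ ordinary users have $\ell_i>\frac12\log K$, and Lemma 3 applies with $\delta=1/2$.

Thus $T^*>K\log K/(2\log(1/\omega))$ for all $\varepsilon\le1/4$ and all $K$ above a constant $K_0$ depending only on the channel. By (11), $T^*\ge c'K\log(1/\varepsilon)$ for all $K\ge2$ and $\varepsilon\le1/4$, where $c'>0$ depends only on the channel. For $K\le K_0$ we have $\log K=O(\log(1/\varepsilon))$. Together these facts prove (b). ∎

## Appendix D: Proof of Theorem 4

### A. Lower bound

Suppose $T\le(1-\xi)K\log K/\Psi$, where $0<\xi<1$. Restrict to $MK$ users, with $M=\lfloor\log^2K\rfloor$. Let $\Psi_b$ denote $\Psi$ with $\beta$ replaced by $b$. It is finite and convex in $b$, hence continuous on $(0,1)$.

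If $\beta=0$, take $b=0$. Otherwise Chernoff's theorem [16] gives $\omega_g^{1/g}\to\beta$, so (12) holds for each $b<\beta$ with some $c_0>0$. In both cases we can choose $b$ so that $(1-\xi)\Psi_b\le(1-2\xi/3)\Psi$.

Leave out of the following count every user that is the only ordinary user in some light slot. There are at most $T=o(MK)$ of them. For a light slot with $n_t\ge2$, write $(1-1/M)^{n_t-1}=e^{-d}$. Then $n_t-1\le Md$ and $c_t\le\log M$, so
$$n_tc_t\le M\Psi_b+\log M.$$
For large $K$, the average of $\ell_i$ over the remaining ordinary users is therefore at most
$$\frac{T(M\Psi_b+\log M)}{(1-o(1))MK}\le(1-\xi/2)\log K.$$
By Markov's inequality, at least a fraction $\xi/4$ of them have $\ell_i\le(1-\xi/4)\log K$. Lemma 3 gives $P_e(\mathbf X)\to1$.

### B. The optimal load

**Lemma 4.** *Let $d_*$ maximize $\psi$, and put $I_*=I_W(1-e^{-d_*})$. Then $I_*\ge\Psi/2$. If $q_{10}=0$ and $q_{01}\le1/6$, then $I_*\ge\Psi$.*

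*Proof.* Put $s=1-\beta$. The derivative $\psi'(d)$ has the sign of $H(se^{-d})-d$, where
$$H(w)=-\frac{(1-w)\log(1-w)}w=1-\sum_{k\ge1}\frac{w^k}{k(k+1)}.$$
Thus $H$ is decreasing and less than 1.

The function $w\log w-(1-w)\log(1-w)$ is strictly concave on $[1/2,1]$, vanishes at both ends, and changes sign under $w\mapsto1-w$. So $H(e^{-d})-d$ is positive for $d<\log2$ and negative for $d>\log2$. It follows that $d_*\in[\log2,1]$, and that $\Psi=\log^22$ when $s=1$. By convexity in $s$,
$$\Psi\le s\log^22,\qquad u_*:=1-e^{-d_*}\in[1/2,\,1-1/e].$$

The inequality $h(u)\le2\log2\,\sqrt{u(1-u)}$ [17], applied to the posterior of a uniform input, gives $I_W(1/2)\ge\gamma\log2$. Concavity of $I_W$ then gives $I_*\ge(2/e)\gamma\log2$. By Cauchy–Schwarz, $\beta\ge(1-\gamma)^2$, so $s\le2\gamma$. Therefore $I_*/\Psi\ge1/(e\log2)>1/2$.

If $q_{10}=0$, then $s=1-q_{01}$ and $I_W(u)=h(su)-uh(s)$. This is concave in $u$, convex in $s$, and zero at $s=0$. For $s\ge5/6$, the ratio $I_*/s$ is thus at least the smaller of its values at $s=5/6$ and $u\in\{1/2,\,1-1/e\}$. These values exceed $0.544$ and $0.488$, whereas $\log^22<0.481$. ∎

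### C. Upper bounds

By complementing the output if necessary, assume $q_{01}+q_{10}<1$. With $0\cdot\infty=0$, put
$$E_j(u,v)=D(u\|e^{-d})+uD(v\|W_j(1)),\qquad j\in\{0,1\}.$$
We use [9, Theorem 1.3] in the following form.

*Fix $\theta\in(0,1)$ and $d,\kappa>0$. Suppose that for all $u,v\in[0,1]$,*
$$\kappa E_1(u,v)\le\theta\ \Longrightarrow\ \kappa E_0(u,v)>1. \tag{14}$$
*Then a uniformly random set of $K=\lceil L^\theta\rceil$ out of $L$ items can be identified, with error tending to zero, by a non-adaptive design whose number of tests is at most*
$$(1+o(1))\max\Big\{\frac\kappa d,\ \frac{1-\theta}{I_W(1-e^{-d})}\Big\}K\log L. \tag{15}$$

In the notation of [9, (1.6)–(1.11)], $\kappa=cd(1-\theta)$. Condition (14) at $v=W_0(1)$ gives the requirement defining $c_{\mathrm{ex},0}$. At $v=\mathfrak z(u)$ it gives the one defining $c_{\mathrm{ex},1}$. The second entry of (15) is $(1-\theta)c_{\mathrm{ex},2}$.

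Take $d=d_*$. Jensen's inequality gives $\max_jD(v\|W_j(1))\ge\log(1/\beta)$, and hence
$$\max\{E_0,E_1\}\ge D(u\|e^{-d})+u\log(1/\beta)\ge\Psi/d. \tag{16}$$
So (14) holds whenever $\kappa/d>1/\Psi$.

Pass to a subsequence along which $\log\min\{N,K^2\}/\log K\to a\in[1,2]$. Put $\theta=1/(a+\xi)$ and $L=\lfloor K^{1/\theta}\rfloor$, so that $\lceil L^\theta\rceil=K$.

If $N\le L$, map the users to items by a uniformly random injection. Otherwise $a=2$, and we map them independently and uniformly. Two active users then collide with probability at most $K^2/L\to0$. In either case, absent a collision, the active items form a uniform $K$-set, and identifying it yields a valid partition.

By (15) and $I_*\ge\Psi/2$, the number of slots is at most $(a+O(\xi)+o(1))K\log K/\Psi$. Letting $\xi\to0$ proves (4).

Finally let $q_{10}=0$ and $q_{01}\le1/6$. If $uv>0$, then $E_0=\infty$. If $uv=0$, then $E_1$ equals the middle expression in (16). So (14) already holds when $\kappa/d>\theta/\Psi$. Use the same construction with $\theta=1/(2+\xi)$. Since $I_*\ge\Psi$, (15) gives at most $(1+\xi+o(1))K\log K/\Psi$ slots. ∎

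## Appendix E: Proof of Proposition 1

Let $K=2$. Write $p_w=\Pr(Y=w)$, let $P_w$ be the law of $(X_1,X_2)$ given $Y=w$, and let $\mu_1$ be the Bernoulli$(p)$ law. The constant of [1] is $C_1=1/\max_p\sum_wp_w\varphi_w$, where
$$\varphi_w=\sup_\lambda\{\lambda P_w(0,0)-\log\rho_+(\lambda)\}.$$
Here $\rho_+(\lambda)$ is the largest eigenvalue of the matrix
$$M_\lambda(u,v)=\sqrt{\mu_1(u)\mu_1(v)}\,e^{\lambda\mathbf 1\{u=v=0\}},\qquad u,v\in\{0,1\}.$$

Let $\chi$ be its positive eigenvector. Then $Q_\lambda(v\mid u)=M_\lambda(u,v)\chi(v)/(\rho_+\chi(u))$ is a stochastic matrix. Since $P_w$ is symmetric,
$$\lambda P_w(0,0)-\log\rho_+(\lambda)=\mathbb E_{P_w}\log\frac{Q_\lambda(X_2\mid X_1)}{\mu_1(X_2)}=J_w-D_w(\lambda), \tag{17}$$
where
$$J_w=\mathbb E_{P_w}\log\frac{P_w(X_2\mid X_1)}{\mu_1(X_2)},\qquad D_w(\lambda)=\mathbb E_{P_w}\log\frac{P_w(X_2\mid X_1)}{Q_\lambda(X_2\mid X_1)}\ge0.$$
Thus $\sum_wp_w\varphi_w\le\sum_wp_wJ_w=R_2(p)$, and $C_B(2)\le C_1$.

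For strictness, choose $w$ with $W_1(w)>W_0(w)$. Then
$$P_w(X_2=1\mid X_1=1)=p<P_w(X_2=1\mid X_1=0), \tag{18}$$
so $J_w>0$ for all $p\in(0,1)$.

Suppose $C_1=C_B(2)$. Since $R_2$ vanishes at 0 and 1, there are parameters $p^{(n)}\to p\in(0,1)$ and $\lambda_n$ along which $D_w(\lambda_n)\to0$. Now $Q_\lambda(1\mid1)=p/\rho_+(\lambda)$, so (18) forces $\rho_+\to1$. The eigenvalue is jointly continuous, strictly increasing in $\lambda$, and equal to 1 at $\lambda=0$. Hence $\lambda_n\to0$. Then (17) gives $J_w=0$ at $p$, a contradiction.

For general $K$, (18) still holds. So $a_2-2a_1=I(X_1;X_2\mid Y)>0$. The increments of $a_j$ are nondecreasing, so $a_K>Ka_1$, and
$$R_K(p)-\frac{a_K}K=\frac{a_K-Ka_1}{K(K-1)}>0.$$
Taking $p$ to maximize $a_K$ gives $C_B(K)<C_g(K)$. ∎

## References

[1] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Asymptotic error free partitioning over noisy Boolean multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015. arXiv:1505.06452.

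[2] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Partition information and its transmission over Boolean multi-access channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 2, 2015. arXiv:1404.0425.

[3] B. Hajek, "Information of partitions with applications to random access communications," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] R. Zhang, R. Combes and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[5] H.-P. Wang and V. Guruswami, "Isolate and then identify: Rethinking adaptive group testing," arXiv:2405.16374, 2024.

[6] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021. arXiv:1911.02287.

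[9] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien and O. Scheftelowitsch, "Noisy group testing via spatial coupling," *Combin. Probab. Comput.*, vol. 34, 2025. Numbering follows arXiv:2402.02895.

[10] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, 1998.

[11] U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT," *Random Structures Algorithms*, vol. 20, 2002.

[12] B. Barak, M. Hardt, T. Holenstein and D. Steurer, "Subsampling mathematical relaxations and average-case complexity," *Proc. SODA*, 2011. arXiv:0911.5526.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[14] S. Janson, "Poisson approximation for large deviations," *Random Structures Algorithms*, vol. 1, 1990.

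[15] S. Bachmann and G. Peccati, "Concentration bounds for geometric Poisson functionals: Logarithmic Sobolev inequalities revisited," *Electron. J. Probab.*, vol. 21, 2016.

[16] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[17] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
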